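# Minimum reversion in heterogeneous multivariate time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum reversion model of Kleinow and Vellekoop when every component has its own drift, learning rate and autoregressive coefficient. Under an explicit restriction on each component separately, we give a necessary and sufficient condition for co-integration in any dimension. The restriction has the right order at both ends of the autoregressive range. Without it, the distances between components can grow exponentially although every component learns. We also determine the long term drift and spread in any dimension when learning rates and autoregressive coefficients are common, and bound the drift in a heterogeneous case.

## 1 Introduction

Joint forecasts for related populations should not let those populations drift apart without reason. Co-integration (Engle and Granger, 1987) makes this precise: the series share a random trend, while their differences are stationary.

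Kleinow and Vellekoop (2018), KV below, obtain such behaviour from a learning mechanism. Component $c$ has a drift $\mu_c$, repeats a fraction $\zeta_c$ of its last increment, and closes a fraction $\lambda_c$ of its distance to the lowest component. Their Proposition 1 establishes co-integration when all $\zeta_c$ vanish and the components share the same $\mu$ and $\lambda>0$. Their Proposition 2 gives the long term drift and spread for two such components. In that setting the minimum cancels from the differences between components, which are therefore linear autoregressions. The cancellation is lost as soon as the learning rates differ.

In this paper all parameters may depend on the component. Suppose that, for each $c$,
$$
\lambda_c\le 1+\zeta_c,\qquad\text{and either}\quad \zeta_c\le\tfrac{\sqrt5-1}{2}\quad\text{or}\quad \lambda_c\le\tfrac32(1-\zeta_c)^2. \tag{1}
$$
We show that the model is then co-integrated in exactly two situations. Either every component learns, or a single one does not and it improves strictly faster than the others would as a group. We also show that the constant $3/2$ cannot be replaced by an arbitrarily large one, so positive learning rates alone do not ensure co-integration.

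Several general theories cover related models. Chan and Tong (1985) deduce ergodicity from the stability of the dynamics without noise, and we use their principle. Bec and Rahbek (2004) study nonlinear error correction. Saikkonen (2008) and Duffy and Mavroeidis (2024) obtain common trend representations when the joint spectral radius of the regime matrices is below one. Duffy, Mavroeidis and Wycherley (2023) give less conservative stability criteria, which are evaluated numerically. They also exhibit an explosive kinked autoregression with stable regimes, and Boucher and Cline (2007) study transience caused by cycles of regimes. Banerjee, Budhiraja and Imon (2026) analyse the gaps in a different system, in which each particle jumps towards the one ahead of it.

Unlike the spectral criteria, condition (1) is checked one component at a time, whatever the dimension. It also covers cases where the joint spectral radius exceeds one, because our proof uses the fact that the minimum selects the regime.

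Section 2 contains the model, the results and their proofs. Section 3 applies them to the mortality models fitted by KV, and Section 4 concludes.

## 2 Heterogeneous Minimum Reversion Model

### 2.1 Specification

Let $\mathcal C=\{1,\dots,C\}$ with $C\ge2$. Write $m_t=\min_c\kappa_{t,c}$, $M_t=\max_c\kappa_{t,c}$ and $\Delta\kappa_t=\kappa_t-\kappa_{t-1}$. Given $\kappa_{-1},\kappa_0\in\mathbb R^C$, the model is
$$
\Delta\kappa_{t+1,c}=\zeta_c\Delta\kappa_{t,c}+\lambda_c(m_t-\kappa_{t,c})+\varepsilon_{t+1,c},\qquad \varepsilon_{t,c}=\mu_c+\sigma_cZ_{t,c}. \tag{2}
$$
Here $\lambda_c\in[0,1)$, $\zeta_c\in(-1,1)$ and $\sigma_c>0$. The $Z_t$ are i.i.d. centred Gaussian vectors with unit variances and any nonsingular correlation matrix. KV specify $\zeta_c\ge0$, but we allow negative values since their estimates are negative.

The vector
$$
X_t=\big((\kappa_{t,c}-\kappa_{t,1})_{c\ge2},\ \Delta\kappa_t\big)\in\mathbb R^{2C-1}
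$$
is a Markov chain, with kernel $P$. We call the model *co-integrated* if $P$ has an invariant probability distribution. This is the stationarity of differences and increments considered by KV. The components in $\mathcal L=\{c:\lambda_c>0\}$ are called *learners*. The letter $K$ denotes constants which may change from line to line.

We work with a condition which includes (1). For $\lambda\in(0,1)$ and $\zeta\in[0,1)$ put $\alpha=1+\zeta-\lambda$ and
$$
G_{-1}=G_0=1,\qquad G_{j+1}=\alpha G_j-\zeta G_{j-1}. \tag{3}
$$
Thus $G_j$ is what remains of a unit distance to a fixed target after $j$ steps without noise. Let $k$ be the first $j\ge0$ with $G_{j+1}\ge G_j$, and define the overshoot $\delta=-G_k$. If there is no such $j$, put $\delta=0$. The numbers $\psi_j=(G_j-G_{j+1})/\lambda$ obey the same recursion, with $\psi_{-1}=0$ and $\psi_0=1$, and
$$
\psi_j=G_j+\zeta\psi_{j-1}. \tag{4}
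$$

We call a pair $(\lambda,\zeta)$ with $\lambda\in(0,1)$ *admissible* if $\lambda-1\le\zeta<0$, or if $\zeta\ge0$ and for some $n\ge0$
$$
G_0,\dots,G_{n+1}\ge0\qquad\text{and}\qquad \zeta^{n+1}(1+\delta)<G_n. \tag{5}
$$
The roots of $z^2-(1+\zeta-\lambda)z+\zeta$ lie inside the unit circle exactly when $0<\lambda<2(1+\zeta)$. This holds for every admissible pair.

**Lemma 1.** *Every pair with $\lambda>0$ which satisfies (1) is admissible.*

*Proof.* We may assume $\zeta\ge0$. If the roots are real, they are nonnegative with positive sum. Then $\psi_j>0$ for all $j\ge0$, so $\delta=0$ and (5) holds with $n=0$.

Otherwise the roots are $re^{\pm i\phi}$ with $r=\sqrt\zeta$ and $0<\phi<\pi/2$, and $\psi_j=r^j\sin((j+1)\phi)/\sin\phi$. Hence $k\phi<\pi\le(k+1)\phi$ and $k\ge2$. By (4),
$$
\delta=r^k\,\frac{r\sin k\phi-\sin(k+1)\phi}{\sin\phi}\le r^k\,\frac{2\sin(\phi/2)}{\sin\phi}=\frac{r^k}{\cos(\phi/2)}. \tag{6}
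$$

Let $\zeta\le(\sqrt5-1)/2$. If $k=2$, then $\delta=\lambda\zeta-(1-\lambda)^2<\zeta$. If $k\ge3$, then $\phi<\pi/3$ and (6) gives $\delta\le2r^3/\sqrt3<\zeta$. In both cases $\zeta(1+\delta)<\zeta(1+\zeta)\le1$, which gives (5) with $n=0$.

Now let $\zeta>(\sqrt5-1)/2$ and $\lambda\le\frac32(1-\zeta)^2$. Write $r=e^{-\ell}$, so that $\ell<0.241$. From
$$
4r\sin^2(\phi/2)=\lambda-(1-r)^2\le5(1-r)^2
$$
we get $\phi\le2\arcsin(\sqrt5\sinh(\ell/2))$. This bound is convex in $\ell$, vanishes at zero, and is below $0.548$ at $\ell=0.241$. Therefore $\phi\le2.28\,\ell$, and (6) yields
$$
r(1+\delta)\le1+e^{-\pi/2.28}/\cos(0.274)<1.263 .
$$
Since $1-\zeta<0.382$, we can choose $n$ with $x=(n+\frac12)(1-\zeta)\in[0.315,0.7]$.

If $G_0,\dots,G_j\in[0,1]$, then (4) gives $0\le\psi_i\le i+1$ for $0\le i\le j$, so $1\ge G_{j+1}\ge1-\lambda(j+1)(j+2)/2$. We have $\lambda(n+1)(n+2)/2\le\frac34(x+1-\zeta)^2<1$. Induction thus gives $G_0,\dots,G_{n+1}\ge0$ and $G_n\ge1-\frac34x^2$. The log-concave function $e^x(1-\frac34x^2)$ exceeds $1.268$ at both ends of $[0.315,0.7]$, hence on the whole interval. So $\zeta^{n+1}(1+\delta)\le e^{-x}r(1+\delta)<G_n$. ∎

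### 2.2 A bound along paths

Define the gaps $g_{t,c}=\kappa_{t,c}-m_t\ge0$ and the improvements $v_{t,c}=-\Delta\kappa_{t,c}$ and $u_t=m_{t-1}-m_t$. Then
$$
v_{t+1,c}=\zeta_cv_{t,c}+\lambda_cg_{t,c}-\varepsilon_{t+1,c},\qquad g_{t+1,c}=g_{t,c}+u_{t+1}-v_{t+1,c}. \tag{7}
$$
We measure the size of the state by
$$
Q_t=\sum_{c\in\mathcal L}g_{t,c}+\sum_{c\in\mathcal C}|v_{t,c}|.
$$
The next lemma is the main step. It rests on the observation that an admissible learner can take the lead only at a fraction of the largest speed the minimum has had before.

**Lemma 2.** *Suppose that $\mathcal L\neq\emptyset$ and all learners are admissible. There are $K<\infty$ and $\theta\in(0,1)$ such that, for all initial values and all sequences $(\varepsilon_t)$,*
$$
Q_t\le K\theta^tQ_0+K\sum_{j=1}^t\theta^{t-j}|\varepsilon_j|. \tag{8}
$$

*Proof.* First take $\varepsilon\equiv0$. Paths can then be multiplied by positive constants. Also $|u_t|\le\max_c|v_{t,c}|$, so $Q_{t+1}\le KQ_t$. We claim that there is no sequence of paths on $\{-n_i,\dots,0\}$, with $n_i\to\infty$, along which $Q$ is uniformly bounded and $Q_0=1$.

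The claim implies (8). If the ratios $Q_t/Q_0$ were unbounded over all paths and times, we could stop paths at running maxima of $Q$ and rescale them. Their lengths would tend to infinity by the one-step bound, contradicting the claim. So $Q_t\le KQ_0$ for all $t$. If for every $n$ some path had $Q_n>Q_0/2$, rescaling would again contradict the claim. Hence $Q_n\le Q_0/2$ for some $n$ and all paths. The recursion for $X_t$ and the function $Q$ are Lipschitz, so with noise
$$
Q_{t+n}\le Q_t/2+K\sum_{j=1}^n|\varepsilon_{t+j}|.
$$
Iteration, with the one-step bound at intermediate times, gives (8).

Suppose the claim is false. A diagonal argument gives bounded sequences $u_t$, $(v_{t,c})_{c\in\mathcal C}$ and $(g_{t,c})_{c\in\mathcal L}$ on $t\le0$, with $Q_0=1$. They satisfy (7) for $c\in\mathcal L$, and $v_{t+1,c}=\zeta_cv_{t,c}$ otherwise. Boundedness forces $v_{t,c}=0$ for $c\notin\mathcal L$, and
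$$
v_{t,c}=\lambda_c\sum_{j\ge0}\zeta_c^jg_{t-1-j,c}\qquad(c\in\mathcal L). \tag{9}
$$
On the original paths, a component attaining the minimum at time $t$ satisfies $u_t\le v_{t,c}$. In the limit, therefore,
$$
u_t>0\quad\Longrightarrow\quad g_{t,c}=0\ \text{ for some }c\in\mathcal L. \tag{10}
$$
We recover levels by setting $m_0=0$, $m_{t-1}=m_t+u_t$, and $\kappa_{t,c}=m_t+g_{t,c}$ for $c\in\mathcal L$.

*Step 1: the minimum never increases.* Let $\mathcal L_+=\{c\in\mathcal L:\zeta_c\ge0\}$ and $a_t=\min(m_t,m_{t-1})$. By (9), $\kappa_{t,c}$ is nonincreasing for $c\in\mathcal L_+$. For the other learners,
$$
\kappa_{t+1,c}=(1+\zeta_c-\lambda_c)\kappa_{t,c}-\zeta_c\kappa_{t-1,c}+\lambda_cm_t\ge a_t, \tag{11}
$$
because the three coefficients are nonnegative and sum to one.

Call $t$ *regular* if $\kappa_{t,c}=a_t$ for some $c\in\mathcal L_+$. In that case $g_{t,c}=0$ and $u_t\ge0$. If $m_{t+1}<a_t$, then $t+1$ is regular by (10) and (11). If $t$ is regular, then
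$$
m_{t+1}\le\kappa_{t+1,c}\le\kappa_{t,c}=m_t=a_t .
$$
Either $m_{t+1}<a_t$ or equality holds throughout, so $t+1$ is regular too.

Suppose some $s\le0$ is not regular. Then no $t\le s$ is regular, and $a_t$ is nondecreasing on $t\le s$. For $c\in\mathcal L$ the bounded sequence
$$
e_{t,c}=\frac{\kappa_{t,c}-\zeta_c\kappa_{t-1,c}}{1-\zeta_c}-a_t
$$
satisfies $e_{t+1,c}\le e_{t,c}-\lambda_cg_{t,c}/(1-\zeta_c)$ for $t<s$. Hence $g_{t,c}\to0$ as $t\to-\infty$. By (9) and (7), the same holds for $v_{t,c}$, $u_t$, $e_{t,c}$ and $\kappa_{t,c}-a_t$.

If there is a $c\in\mathcal L_+$, then $\kappa_{t,c}-a_t$ is nonnegative and nonincreasing on $t\le s$, with limit zero at $-\infty$. So it vanishes and $s$ is regular, a contradiction. If $\mathcal L_+$ is empty we can take $s=0$. Each $e_{t,c}$ is then an average, with positive weights, of the nonnegative numbers $\kappa_{t,c}-a_t$ and $\kappa_{t-1,c}-a_t$. The same argument shows that it vanishes. This gives $Q_0=0$, again a contradiction. Thus every time is regular.

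*Step 2: the minimum is constant.* We now have $0\le u_t\le U:=\sup_{s\le0}u_s$. Fix $c\in\mathcal L_+$ and drop it from the notation. By (7),
$$
v_{t+1}=\alpha v_t-\zeta v_{t-1}+\lambda u_t. \tag{12}
$$
Iterate this $k$ times. Since $v\ge0$, $\psi_0,\dots,\psi_{k-1}>0$ and $\psi_k\le0$,
$$
v_t=\lambda\sum_{j=0}^{k-1}\psi_ju_{t-1-j}+\psi_kv_{t-k}-\zeta\psi_{k-1}v_{t-k-1}\le(1+\delta)U. \tag{13}
$$
If all $\psi_j$ are positive, the same bound follows by iterating indefinitely.

Suppose $g_{t+1}=0$ and put $w_j=\zeta^{j+1}v_{t-j}$ for $j\ge-1$. Equations (7) and (12) give
$$
w_{-1}=u_{t+1}+g_t,\qquad w_0=u_{t+1}+(1-\lambda)g_t,\qquad w_{j+1}=\alpha w_j-\zeta w_{j-1}+\lambda\zeta^{j+1}u_{t-j}.
$$
Take $n$ from (5). Then $\psi_0,\dots,\psi_n\ge0$ by (4), and solving the recursion gives
$$
w_n=G_nu_{t+1}+G_{n+1}g_t+\lambda\sum_{j=0}^{n-1}\psi_{n-1-j}\zeta^{j+1}u_{t-j}\ \ge\ G_nu_{t+1}.
$$
With (13) this yields $u_{t+1}\le\theta_cU$, where $\theta_c=\zeta^{n+1}(1+\delta)/G_n<1$.

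Every time is regular, so $U\le U\max_{c\in\mathcal L_+}\theta_c$ and $U=0$. The stable recursion (12) holds for all learners, and its only bounded solution is now $v\equiv0$. Then (7) gives $g\equiv0$, which contradicts $Q_0=1$. ∎

### 2.3 Co-integration

**Proposition 1.** *Suppose that all learners are admissible, as is the case under (1).*

*(a) If all components are learners, the model is co-integrated.*

*(b) If exactly one component $o$ is not a learner, the model is co-integrated if and only if*
$$
\frac{\mu_o}{1-\zeta_o}<\gamma_{\mathcal L},
$$
*where $\gamma_{\mathcal L}$ is the drift in (14) for the model formed by the learners alone.*

*(c) If two or more components are not learners, the model is not co-integrated.*

*In the co-integrated cases the invariant distribution $\pi$ is unique and has a finite exponential moment. From every initial state, $\mathbb Ef(X_t)\to\pi(f)$ at a geometric rate for all measurable $f$ of polynomial growth. There is exactly one common trend:*
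$$
\kappa_{t,c}=\gamma t+S_t+f_c(X_t), \tag{14}
$$
*where the $f_c$ grow at most linearly and $S$ is a martingale. Under $\pi$ its increments are stationary and ergodic, with positive finite variance. For every learner,*
$$
\lim_{t\to\infty}\mathbb E[\kappa_{t,c}-m_t]=\frac{\mu_c-(1-\zeta_c)\gamma}{\lambda_c}>0. \tag{15}
$$

*Proof.* The vector $(\kappa_1,\dots,\kappa_n)$ has a positive density, which is jointly continuous in its argument and the initial values. For $n\ge2$ the kernel $P^n$ is therefore Lebesgue-irreducible and aperiodic, and compact sets are small. Any invariant distribution is equivalent to Lebesgue measure. We use two facts about such chains (Meyn and Tweedie, 2009, Chapters 11, 15 and 16).

* If $V\ge1$ and $P^nV\le\theta V+K\mathbf 1_B$, with $\theta<1$ and $B$ compact, then $P^n$ has a unique invariant distribution $\pi$. Moreover $\pi(V)<\infty$, and $|P^{nj}f-\pi(f)|\le K\theta_1^jV$ for some $\theta_1<1$ and all $|f|\le V$.
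* If $P$ has an invariant distribution, every set of positive measure has a finite expected hitting time from almost every state.

In the first fact, uniqueness gives $\pi P=\pi$. The operator $P$ preserves linear and polynomial growth, so convergence for such functions extends to times which are not multiples of $n$. Once $\pi$ and (14) are available, (15) follows by taking stationary expectations in (2). The inequality is strict because $\pi$ has a positive density.

*Part (a).* Here $Q_t$ is comparable to $|X_t|$. For large $n$, Lemma 2 gives $Q_n\le Q_0/2+K\sum_{j\le n}|\varepsilon_j|$. The first fact thus applies both to $V=e^{Q}$ and to $V=1+Q$.

For (14) we use the martingale construction of Gordin (1969). Write $\chi(X_t)=\Delta\kappa_{t,1}$, $\gamma=\pi(\chi)$ and $H=\sum_{j\ge1}(P^j\chi-\gamma)$. Then $|H|\le K(1+Q)$, and $S_t=\kappa_{t,1}-\gamma t+H(X_t)$ is a martingale whose increments are functions of $(X_{t-1},X_t)$. Given the initial values, $(\kappa_{2,1},X_2)$ has a joint density, so $S_2-S_0$ has no atoms. The increments thus have positive variance. The representation (14) is obtained in the same way for a model with one component.

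*Part (b), preparation.* The process
$$
S^o_t=\kappa_{t,o}+\frac{\zeta_o\Delta\kappa_{t,o}-\mu_ot}{1-\zeta_o}
$$
is a random walk with increments $\sigma_oZ_{t,o}/(1-\zeta_o)$. This gives (14) with $\gamma=\mu_o/(1-\zeta_o)$. Put $\eta=\mu_o/(1-\zeta_o)-\gamma_{\mathcal L}$ and $z_t=g_{t,o}$.

Let $\kappa'$ be the model of the learners alone, with the same initial values and noise, and let $m'_t$ be its minimum. Define
$$
z'_t=\kappa_{t,o}-m'_t,\qquad Q'_t=|\Delta\kappa_{t,o}|+\sum_{c\in\mathcal L}\big(\kappa'_{t,c}-m'_t+|\Delta\kappa'_{t,c}|\big).
$$
Then $Q'$ satisfies (8) too, and $|\Delta z_t|\le2Q_t$ and $|\Delta z'_t|\le2Q'_t$. If $z_0>0$, then $(z'_0,Q'_0)=(z_0,Q_0)$. The learners in the two models then coincide up to and including the time
$$
\tau=\inf\{t:z_t=0\}=\inf\{t:z'_t\le0\}.
$$
Let $S'$ be the martingale of part (a) for $\kappa'$, and put $N=S^o-S'$. We have
$$
z'_t=\eta t+N_t+R_t,\qquad |R_t|\le K(1+Q'_t). \tag{16}
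$$

*Part (b), sufficiency.* Let $\eta<0$ and write $\Xi=\sum_{j\le n}|\varepsilon_j|$. By (8) and (16) there is a $K_1$, independent of $n$, such that for all large $n$
$$
\max_{t\le n}|z_t-z_0|\le K_1(Q_0+\Xi),\qquad Q_n\le\tfrac12Q_0+K_1\Xi,\qquad \mathbb EQ_n\le\tfrac12Q_0+K_1 .
$$
When $z_0>0$, the first bound also holds for $z'$, and $\mathbb Ez'_n-z_0\le\eta n+K_1(1+Q_0)$.

Put $A=2K_1+2$ and fix a large $n$ with $\eta n+(1+A)K_1\le-2$. The quantity $W_t=z_t+AQ_t$ is comparable to $|X_t|$, and $D=W_n-W_0$ satisfies
$$
D\le-Q_0+K\Xi,\qquad |D|\le K(Q_0+\Xi).
$$
Choose $q$ with $\mathbb Ee^{K\Xi-q}<1$. For $Q_0>q$ and $0<s\le1$, Jensen's inequality gives $\mathbb Ee^{sD}\le(\mathbb Ee^{K\Xi-q})^s<1$. For $Q_0\le q$ and $z_0>0$,
$$
|z_n-z'_n|\le2K_1(q+\Xi)\,\mathbf 1\{K_1(q+\Xi)\ge z_0\}.
$$
The right side has expectation at most one once $z_0$ exceeds some $z^*$. For such states $\mathbb ED\le-1$, and so $\mathbb Ee^{sD}\le1-s+O(s^2)$ uniformly. The remaining states form a compact set, on which $\mathbb Ee^{sW_n}$ is bounded. The first fact therefore applies to $V=e^{sW}$ for small $s>0$.

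*Part (b), necessity.* Let $\eta\ge0$ and suppose there is an invariant distribution. By the second fact, there are initial states with $Q_0\le1$ and arbitrarily large $z_0$ for which $T=\mathbb E\tau$ is finite. The constants below do not depend on $z_0$.

By (8), Jensen's inequality and Wald's identity,
$$
\mathbb E\sum_{t=0}^\tau(1+Q'_t)^4\le K\,\mathbb E\sum_{t=1}^{\tau}(1+|\varepsilon_t|^4)\le KT.
$$
Since $|\Delta N_t|\le K(1+Q'_t+Q'_{t-1})$, the martingale $N$ stopped at $\tau$ is bounded in $L^2$. Also $|z'_\tau|\le|\Delta z'_\tau|\le2Q'_\tau$, so (16) gives $\mathbb E(\eta\tau+N_\tau)^4\le KT$.

The increment $\Delta S'_t$ depends only on the past and on the innovations of the learners. Their correlation matrix with $Z_{t,o}$ is nonsingular, so the conditional variance of $\Delta N_t$ is at least a constant $s_0^2>0$. Optional stopping now gives
$$
N_0+\eta T\le KT^{1/4}\quad\text{if }\eta>0,\qquad\qquad N_0^2+s_0^2T\le KT^{1/2}\quad\text{if }\eta=0.
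$$
Either inequality bounds $N_0$ from above, whatever the value of $T$. This contradicts $N_0\ge z_0-K$.

*Part (c).* From any initial state, the difference of two non-learners is Gaussian with variance tending to infinity. No invariant distribution can exist. ∎

By (15), every learner improves strictly faster than its own rate $\mu_c/(1-\zeta_c)$ would allow. By part (b), a component which does not learn can have the best individual drift and still fail to keep up with two or more learners.

To compare with joint spectral radius conditions, take $C=2$, $\zeta_1=\zeta_2=0.6$ and $\lambda_1=0.9$. While $c$ is the higher component, the difference of the components and its lag are propagated by
$$
A_c=\begin{pmatrix}1.6-\lambda_c&-0.6\\1&0\end{pmatrix}.
$$
At $\lambda_2=0$ the matrix $A_2^nA_1$ converges to one with eigenvalue $1-0.9/0.4=-1.25$. The joint spectral radius thus exceeds one for all small $\lambda_2>0$, while Proposition 1 still gives co-integration.

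### 2.4 An analysis of an explosive case

Two quick learners with persistent increments can overtake each other many times, run far ahead of a slow third component, and then come to rest. The third catches up at high speed and sets off a larger race.

**Proposition 2.** *There are constants $k_1,k_2,h_0>0$ with the following property. Let $C\ge3$, $0<h<h_0$ and*
$$
(\zeta_c,\lambda_c)=(1-2h,\,k_ch^2)\ \text{ for }c=1,2,\qquad (\zeta_c,\lambda_c)=(1-h,\,h^2)\ \text{ for }c\ge3 .
$$
*Then, for all remaining parameters and all initial values,*
$$
\limsup_{t\to\infty}t^{-1}\log(M_t-m_t)>0
$$
*with positive probability, and the model is not co-integrated.*

In these examples $\lambda_c/(1-\zeta_c)^2$ does not depend on $h$. The last bound in (1) is thus optimal up to a constant factor as $\zeta_c\to1$.

*Proof.* We first study a continuous time system, in which $x$ corresponds to $-\kappa$:
$$
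\ddot x_c+b_c\dot x_c=k_c\big(\max_dx_d-x_c\big),\qquad c=1,2,3. \tag{17}
$$
Here $(b_1,b_2,b_3)=(2,2,1)$ and $(k_1,k_2,k_3)=(1+4\omega^2,1+\omega^2,1)$, with $\omega$ large. The state
$$
\xi=\big(\omega(x_1-x_3),\ \omega(x_2-x_3),\ \dot x_1,\ \dot x_2,\ \dot x_3\big)
$$
follows a Lipschitz and positively homogeneous vector field $F$.

The solution of $\ddot y+\dot y+y=e^{-2t}$ with $y(0)=\dot y(0)=0$ is
$$
y(t)=\tfrac13e^{-t/2}\big\{e^{-3t/2}+2\sin(\sqrt3\,t/2-\pi/6)\big\}.
$$
The expression in braces starts with value and slope zero and is strictly convex until the sine first vanishes. It stays positive while the sine is nonnegative, and then decreases with nonzero slope to a negative value. So $y$ has a first positive zero $T$, with $\dot y(T)<0$. Put
$$
\beta=(e^{-T}-e^{-2T})/|\dot y(T)|,\qquad \xi^*=(0,0,\beta,\beta,\beta+1).
$$
Let $B$ be the closed ball with centre $\xi^*$ and a small radius $\epsilon<1$.

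*Step 1: the start of a race.* In the variables $s=\omega t$ and $\omega x_c$, system (17) converges as $\omega\to\infty$ to the system with all $b_c=0$ and $(k_1,k_2,k_3)=(4,1,0)$. Start this limit from $\xi^*$.

Component 3 leads until $s=\pi/2$, with gaps $\frac12\sin2s$ and $\sin s$ to components 1 and 2. Component 1 then overtakes with relative speed one, and the gap of component 2 continues as $\cos(s-\pi/2)+\sin(s-\pi/2)$. At $s=\pi$, component 1 is ahead of component 2 by $1$ and of component 3 by $\pi/2$.

By continuous dependence we can fix $\epsilon$ such that, for all large $\omega$ and all $\xi(0)\in B$, the state of (17) at time $\pi/\omega$ is bounded and satisfies
$$
\omega(x_1-x_2)\ge\tfrac12,\qquad x_1>x_3,\qquad \dot x_1-\dot x_3\ge\tfrac12. \tag{18}
$$

*Step 2: the race.* Restart the clock at that time and replace the maximum in (17) by $p=\max(x_1,x_2)$. This does not alter the solution until $g=p-x_3$ first vanishes. The estimates below hold as $\omega\to\infty$, uniformly over starting points in $B$ and times in $[0,2T]$.

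The function $D=e^t(x_1-x_2)$ satisfies $\ddot D=-\omega^2D$ when $D>0$ and $\ddot D=-4\omega^2D$ when $D<0$. It is periodic, with two zeros in each period of length $3\pi/(2\omega)$. At all its zeros $t_j$, the speed $|\dot D|$ has the same value $a$. By Step 1, $a$ is bounded above and away from zero. In particular $\omega(x_1-x_2)$ and $\dot x_1-\dot x_2$ are $O(1)$.

Between the zeros $\ddot p=-2\dot p$, and at $t_j$ the velocity $\dot p$ jumps up by $ae^{-t_j}$. With $A=4a\omega/(3\pi)$, comparison of a sum with an integral gives
$$
\dot p(t)=e^{-2t}\Big\{\dot p(0)+a\sum_{0<t_j\le t}e^{t_j}\Big\}=A(e^{-t}-e^{-2t})+O(1).
$$
The linear equations $\dot g=\dot p-\dot x_3$ and $\ddot x_3=-\dot x_3+g$ now yield
$$
g=Ay+O(1),\qquad \dot g=A\dot y+O(1). \tag{19}
$$

We check that $g$ does not vanish early. Since $\dot y(t)\ge t/2$ on some interval $[0,t_*]$, (19) gives $\dot g>0$ on $[K/\omega,t_*]$ for a large constant $K$. On $[0,K/\omega]$ the jumps of $\dot g$ are upward, and between them $\ddot g=-2\dot p+\dot x_3-g=O(1)$. So $\dot g>0$ there as well, by (18).

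By (19), the first zero of $g$ therefore tends to $T$. At that zero the first two coordinates of $\xi$ are $O(1)$, and
$$
\xi/R\to\xi^*,\qquad R=A|\dot y(T)|\to\infty .
$$
We can thus fix $\omega$ such that every solution of (17) starting in $B$ satisfies $|\xi(t)/R-\xi^*|\le\epsilon/3$ for some $t\in[T/2,2T]$ and some $R\ge2$.

*Step 3: discrete time and noise.* In model (2) put
$$
\xi_t=\big(\omega(\kappa_{t,3}-\kappa_{t,1}),\ \omega(\kappa_{t,3}-\kappa_{t,2}),\ v_{t,1}/h,\ v_{t,2}/h,\ v_{t,3}/h\big).
$$
For $C=3$ and $\varepsilon\equiv0$, (7) gives $\xi_{t+1}=\xi_t+hF(\xi_t)+O(h^2|\xi_t|)$. This Euler scheme converges uniformly for bounded times and starting points. For small $h$, every $\xi_0\in B$ hence has an $n\in[1,3T/h]$ and an $R\ge2$ with $|\xi_n/R-\xi^*|\le2\epsilon/3$. We also take $h$ small enough that all $\lambda_c$ and $\zeta_c$ lie in $(0,1)$.

In the full model, consider the event that $\xi_2\in R_0B$, that $|\kappa_{t,c}-\kappa_{t,3}|<1$ for $t=1,2$ and $c>3$, and that $|\varepsilon_t|\le t$ for all $t\ge3$. It has positive probability for every $R_0>0$. The differences $\kappa_{t,c}-\kappa_{t,3}$ with $c>3$ are stable linear autoregressions. On this event the first three components therefore follow the noiseless three-component recursion, up to an error of at most $Kt$ at time $t$. The constant does not depend on $R_0$.

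Suppose $\xi_{n_j}\in R_jB$ with $R_j\ge2^jR_0$ and $n_j\le2+3Tj/h$, as holds for $n_0=2$. The error accumulated over the next $3T/h$ steps is at most $K(j+1)$. If $R_0$ is large, this is below $\epsilon R_j/3$ for all $j$. By homogeneity the supposition then holds for $j+1$, with $1\le n_{j+1}-n_j\le3T/h$.

Thus $|X_t|$ grows exponentially along a sequence of times with bounded spacings. By the ergodic theorem, a stationary process does this with probability zero. Finally, if $M_t-m_t$ grew subexponentially on our event, then so would $X_t$, by (7). ∎

### 2.5 Drift and spread in any dimension

When $0<\lambda_c<2(1+\zeta_c)$ for all $c$, let $Y_t$ be the stationary Gaussian solution of
$$
Y_{t+1,c}=(1+\zeta_c-\lambda_c)Y_{t,c}-\zeta_cY_{t-1,c}+\varepsilon_{t+1,c}.
$$
Its components have means $\mu_c/\lambda_c$ and standard deviations $\sigma_c\nu_c$, where
$$
\nu_c^2=\frac{1+\zeta_c}{(1-\zeta_c)\,\lambda_c\,(2+2\zeta_c-\lambda_c)} .
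$$
Part (a) below extends the cancellation argument of KV. Part (b) treats a case where there is no cancellation.

**Proposition 3.** *(a) Let $\lambda_c=\lambda>0$ and $\zeta_c=\zeta$ for all $c$. The model is co-integrated if and only if $\lambda<2(1+\zeta)$. In that case the expected increments of $m_t$, of $M_t$ and of every component converge to*
$$
\gamma=\frac{\lambda}{1-\zeta}\,\mathbb E\min_cY_{0,c},
$$
*and $\mathbb E[M_t-m_t]\to\mathbb E[\max_cY_{0,c}-\min_cY_{0,c}]$. The vector $Y_0$ is distributed as $(\mu_c/\lambda+\nu\sigma_cZ_{1,c})_c$, where $\nu$ is the common value of the $\nu_c$.*

*(b) Let $\lambda_c>0$ and $\lambda_c-1\le\zeta_c\le0$ for all $c$. Let $\gamma^*$ be the unique solution of*
$$
\mathbb E\min_c\{Y_{0,c}-\gamma^*(1-\zeta_c)/\lambda_c\}=0 .
$$
*Then the drift in (14) satisfies*
$$
|\gamma-\gamma^*|\le\frac12\Big\{\lambda_{\max}-\lambda_{\min}+\lambda_{\max}\frac{\zeta_{\max}-\zeta_{\min}}{1+\zeta_{\min}}\Big\}\max_c\sigma_c\nu_c. \tag{20}
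$$

*Proof.* (a) The differences $\kappa_{t,c}-\kappa_{t,d}$ are Gaussian autoregressions with characteristic polynomial $z^2-(1+\zeta-\lambda)z+\zeta$. If $\lambda\ge2(1+\zeta)$, one root is at most $-1$ and their variances diverge.

Otherwise they differ from $Y_{t,c}-Y_{t,d}$ by terms which vanish in $L^1$. Hence $g_{t,c}-(Y_{t,c}-\min_dY_{t,d})\to0$ in $L^1$. By (7), $X_t$ then approaches a stationary process in $L^1$. Its limit law is invariant, because $P$ preserves bounded continuous functions. Taking expectations in (2) gives
$$
(1-\zeta)\lim_t\mathbb E\Delta\kappa_{t,c}=\mu_c-\lambda\big(\mu_c/\lambda-\mathbb E\min_dY_{0,d}\big).
$$
The remaining limits follow from $m_t=\kappa_{t,c}-g_{t,c}$ and $M_t-m_t=\max_cg_{t,c}$.

(b) The expectation defining $\gamma^*$ decreases continuously and strictly from $\infty$ to $-\infty$, so $\gamma^*$ is well defined. Put
$$
\tilde Y_{t,c}=Y_{t,c}-\gamma^*(1-\zeta_c)/\lambda_c,\qquad J_t=\min_c\tilde Y_{t,c},\qquad w_{t,c}=\kappa_{t,c}-\gamma^*t-\tilde Y_{t,c}.
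$$
Then $\mathbb EJ_t=0$. The Gaussian Poincaré inequality bounds the variance of a minimum of jointly Gaussian variables by their largest variance, so $\mathbb E|J_t|\le\max_c\sigma_c\nu_c$. From (2),
$$
w_{t+1,c}=(1+\zeta_c-\lambda_c)w_{t,c}-\zeta_cw_{t-1,c}+\lambda_c\min_d(w_{t,d}+\tilde Y_{t,d}).
$$
All three coefficients are nonnegative. The minimum lies between $\min_dw_{t,d}+J_t$ and $\max_dw_{t,d}+J_t$.

Let $\bar w_{-1}=\bar w_0$ be the largest of the numbers $w_{-1,c}$ and $w_{0,c}$, and define
$$
\Delta\bar w_{t+1}=\max_c(\zeta_c\Delta\bar w_t+\lambda_cJ_t).
$$
Induction gives $w_{t,c}\le\bar w_t$ and $\mathbb E|\Delta\bar w_t|\le\lambda_{\max}\mathbb E|J_0|/(1+\zeta_{\min})$. Write $b$ for the right side of (20), and $\bar\zeta\le0$ for the midpoint of the range of the $\zeta_c$. Centring the $\zeta_c$ and the $\lambda_c$ at their midpoints gives
$$
\mathbb E\Delta\bar w_{t+1}\le\bar\zeta\,\mathbb E\Delta\bar w_t+b .
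$$
Averaging over $t$, we obtain $\gamma-\gamma^*\le\limsup_t\mathbb E\bar w_t/t\le b/(1-\bar\zeta)\le b$. Replacing the maxima in the definition of $\bar w$ by minima gives the lower bound. ∎

Part (a) shows that the first bound in (1) is optimal up to a factor of two as $\zeta_c\to-1$. If the drifts are common too, part (a) becomes
$$
\gamma=\frac{\mu-\lambda\nu\,\mathbb E\max_c\sigma_cZ_{1,c}}{1-\zeta},\qquad \lim_{t\to\infty}\mathbb E[M_t-m_t]=2\nu\,\mathbb E\max_c\sigma_cZ_{1,c}. \tag{21}
$$
For $C=2$ and $\zeta=0$ this is Proposition 2 of KV. It also gives the quantities simulated in their Tables 1 and 2, whose entries correspond to independent innovations with $\sigma_c=1$. For example, the expected maximum of 32 independent standard Gaussian variables is $2.0697$. With $\lambda=0.4$, (21) gives a drift of $-1.035$ and a spread of $5.174$, in agreement with those tables.

The error in (20) does not grow with $C$. In the setting of part (b), suppose the innovations are independent and there are finitely many parameter types, each with a share bounded away from zero. Within a type, the minimum of the $Y_{0,c}$ is $-\sigma_c\nu_c\sqrt{2\log C}+O(1)$ in $L^1$. Solving for $\gamma^*$ and applying (20) gives
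$$
\gamma=-\sqrt{2\log C}\ \max_c\frac{\lambda_c\sigma_c\nu_c}{1-\zeta_c}+O(1)\qquad(C\to\infty).
$$

## 3 Implications for the Learning Effect in Mortality Rates

The four models with minimum reversion fitted by KV have $\hat\lambda$ between $0.0167$ and $0.0191$, and $\hat\zeta$ between $-0.3394$ and $-0.1804$. Since $\hat\zeta\neq0$, their propositions do not apply to these fits. Proposition 1 covers all four. It also covers every country-specific version with $0<\lambda_c\le0.02$ and $-0.98\le\zeta_c\le0.88$, for any drifts and any number of countries.

Formula (21) quantifies the contribution of learning. As an illustration, take their fit for females in 1951–2011, with $C=20$, $\hat\mu=-0.0161$, $\hat\lambda=0.0177$ and $\hat\zeta=-0.3394$. We replace the individual volatilities and common factor loadings by the reported averages, $0.0285$ and $0.4641$. The long term drift is then $-0.0149$ per year, against $\hat\mu/(1-\hat\zeta)=-0.0120$ for a country in isolation. Under this simplification, learning accounts for about a fifth of the improvement.

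## 4 Conclusions and Further Research

We have classified co-integration in the heterogeneous minimum reversion model for admissible parameters, including the critical case in which a non-learner exactly matches the drift of the learners. The admissible range contains all learning rates when $0\le\zeta_c\le(\sqrt5-1)/2$. Propositions 2 and 3 show that its boundary has the right order as $\zeta_c\to\pm1$.

We have not found the exact boundary. The constants in (1) are not claimed to be optimal, and those in Proposition 2 are not explicit. The explosive example also uses at least three components and two different autoregressive coefficients. It would be useful to know how much larger the co-integrated region is for two components, or when the autoregressive coefficient is common.
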